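# A Short Proof of Strict Improvement for the Least-Squares Phase I Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Leichner, Dantzig and Davis proved that their least-squares algorithm for $Ax=b$, $x\ge0$ keeps the incoming column and strictly reduces the residual at every iteration, however degenerate the problem. The usual proof for algorithms of this kind first finds the sign of the incoming weight and then follows the objective through the column-dropping steps. We replace both parts by one averaging inequality, from which the sign and the improvement follow together.

Exact arithmetic is assumed, but no rank or nondegeneracy condition. With columns of unit length, the proof also gives explicit lower bounds on the incoming weight and on the improvement.

## 1 Introduction

A degenerate pivot of the simplex method changes the basis without improving the solution. The Phase I algorithm of Leichner, Dantzig and Davis [7] has no such steps. It adds a column to the basis, then drops columns until the least-squares weights of those remaining are positive. The main theorem of [7], Theorem 2.24, says that the new column survives this process and that the residual becomes strictly shorter. Finite termination follows.

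The proof in [7] goes through a detailed study of two-variable least-squares problems. A much shorter descent argument is known for the closely related algorithms of Lawson and Hanson [6] and Wolfe [8], and it is the simplest earlier proof we know. It shows that the first trial solution is an improvement and has a positive incoming weight. It then carries the improvement along each segment traversed while columns are dropped.

Our proof never evaluates the objective along these segments. The working residual is an average of the old residual $u$ and the earlier trial residuals. The latter were obtained with more columns, so they are no longer than the current trial residual $r$. This forces

$$r^Tu\ge r^Tr,$$

and both assertions of the theorem follow from that inequality.

Section 2 gives the proof, deduces the correctness of the algorithm and its variations, and compares the argument with earlier ones. Only the normal equations and the Cauchy–Schwarz inequality are taken as known. Section 3 is a summary.

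## 2 Finding a Feasible Solution

### 2.1 The Problem

Given $A\in\Re^{m\times n}$ and $b\in\Re^m$, we seek a solution of

$$Ax=b,\qquad x\ge0. \tag{2-1}$$

As in [7], the columns $A_j$ are scaled so that $\|A_j\|=1$ in the Euclidean norm. All computations are exact.

Write $\operatorname{supp}z=\{j:z_j\ne0\}$. A *least-squares solution on* an index set $S$ is a vector $y\in\Re^n$ that minimizes $\|b-Ay\|$ subject to $\operatorname{supp}y\subseteq S$. Its *residual* is $b-Ay$.

We call $x\ge0$ *basic* if it is a least-squares solution on its own support and the columns indexed by that support are linearly independent. In the language of [7], these columns form a basis and $Ax$ is its basic weighting. The vector $x=0$ is basic.

### 2.2 Preliminaries

**Fact 2.1**
*Let $y$ be a least-squares solution on $S$, with residual $r$. Then $r^TA_j=0$ for $j\in S$, and for every $z\in\Re^n$,*

$$r^T(b-Az)=\|r\|^2-\sum_{j\notin S}(r^TA_j)\,z_j. \tag{2-2}$$

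**Proof:** The first assertion is the normal equations. For the second, multiply $b-Az=r+A(y-z)$ by $r^T$. □

The following is the column-dropping procedure of [7, Section 2.8], with all vectors padded by zeros to length $n$. Its input is a basic $x$, with residual $u$, and an index $s$ such that $u^TA_s>0$. By Fact 2.1, $s\notin\operatorname{supp}x$.

**Least-Squares Loop**

0. Set $c:=x$ and $S:=\operatorname{supp}x\cup\{s\}$.
1. Let $y$ be a least-squares solution on $S$. If $y\ge0$, return $y$.
2. Set
$$\lambda:=\max_{y_i<0}\frac{-y_i}{c_i-y_i},\qquad c:=\lambda c+(1-\lambda)y,\qquad S:=\operatorname{supp}c,$$
and go to 1.

A *pass* begins at each visit to Step 1.

**Fact 2.2**
*Throughout the loop, $c\ge0$, $0<\lambda\le1$, and the columns indexed by $S$ are independent. Step 2 replaces $S$ by a proper subset. The loop therefore ends, and it returns a basic vector.*

**Proof:** If $c\ge0$, each ratio in Step 2 lies in $(0,1]$. The new component $y_i+\lambda(c_i-y_i)$ is nonnegative for every $i$, and is zero where the maximum is attained. Since $c$ and $y$ vanish outside $S$, the set $S$ shrinks.

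The initial columns are independent because $u$ is orthogonal to the old ones but not to $A_s$. The returned $y\ge0$ is a least-squares solution on $S$, and hence on its own support. □

### 2.3 Strict Improvement

**Theorem 2.3**
*Let $x$ be basic, with residual $u$, and let $g=u^TA_s>0$. At every pass of the Least-Squares Loop, the vector $y$ and its residual $r$ satisfy*

$$\|u\|^2-\|r\|^2\ \ge\ g\,y_s\ \ge\ \|u-r\|^2\ \ge\ g^2. \tag{2-3}$$

*In particular, the loop returns a basis that consists of $A_s$ and some of the old columns, has positive least-squares weights, and has a strictly shorter residual.*

**Proof:** Fix a pass, and let $r_1,\dots,r_k$ be the residuals of the least-squares solutions at the earlier passes, where $k\ge0$. Step 2 always has $0<\lambda\le1$, so

$$b-Ac=\mu_0u+\mu_1r_1+\dots+\mu_kr_k$$

is a convex combination with $\mu_0>0$. Multiply it by $r^T$. By (2-2), the left side becomes $\|r\|^2$. Since $y$ was admissible in every earlier least-squares problem, (2-2) also gives $r_i^Tr=\|r_i\|^2\le\|r\|^2$. Thus $\|r\|^2\le\mu_0\,r^Tu+(1-\mu_0)\|r\|^2$, that is,

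$$\delta:=r^Tu-\|r\|^2\ge0. \tag{2-4}$$

Applied to $x$, with $z=y$, equation (2-2) reads $\|u\|^2-r^Tu=g\,y_s$. Adding and subtracting $\delta$ gives

$$\|u\|^2-\|r\|^2=g\,y_s+\delta,\qquad \|u-r\|^2=g\,y_s-\delta.$$

These prove the first two inequalities of (2-3). The third holds whenever $s\in S$, for then $g=(u-r)^TA_s\le\|u-r\|$.

Finally, $s$ belongs to $S$ at the start and never leaves. Indeed, while $s\in S$, (2-3) gives $y_s>0$. The maximum in Step 2 then involves only indices in $S\setminus\{s\}$, where $c_i>0$. Hence $\lambda<1$, and the new $c_s$ is at least $(1-\lambda)y_s>0$. □

This contains Theorem 2.24 of [7]. The additional hypothesis made there, that $Ax$ is closer to $b$ than every nonnegative multiple of $A_s$, is not needed.

### 2.4 Infeasibility

The stopping test is justified by the usual optimality argument, as in [7, Section 2.7].

**Fact 2.4**
*Let $x$ be basic, with residual $u$. Then $x$ minimizes $\|b-Az\|$ over $z\ge0$ if and only if $u^TA\le0$. In that case, either $u=0$ and $x$ solves (2-1), or $u^Tb>0$ and (2-1) is infeasible.*

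**Proof:** If some $u^TA_s>0$, Theorem 2.3 improves on $x$. If $u^TA\le0$, then for every $z\ge0$, (2-2) gives

$$\|u\|\,\|b-Az\|\ge u^T(b-Az)\ge\|u\|^2,$$

so $\|b-Az\|\ge\|u\|$. Taking $z=0$ in (2-2) gives $u^Tb=\|u\|^2$. □

### 2.5 The Least-Squares Phase I Algorithm

0. Choose a basic $x$, for example $x=0$.
1. Set $u:=b-Ax$. If $u^TA\le0$, stop.
2. Choose any $s$ with $u^TA_s>0$. Replace $x$ by the output of the Least-Squares Loop, and go to 1.

We call one execution of Step 2 an *iteration*. The algorithm of [7] starts from $x=0$ and first chooses $s$ to maximize $b^TA_s$. Afterwards it maximizes $u^TA_s/(v^Tv-(A_s^Tv)^2)^{1/2}$ over the eligible columns, where $v=Ax$.

**Theorem 2.5**
*From any basic starting vector, and for any choice of eligible incoming columns, the algorithm strictly reduces $\|u\|$ at each iteration and stops after finitely many. Every subproblem has full column rank. The final $x$ minimizes $\|b-Ax\|$ over $x\ge0$. It solves (2-1) if that system is feasible; otherwise $u^TA\le0$ and $u^Tb>0$.*

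**Proof:** By Fact 2.2, every iterate is basic and every subproblem has independent columns. The value $\|u\|$ is determined by $\operatorname{supp}x$, and it strictly decreases by Theorem 2.3. No support can recur, so the algorithm stops, and Fact 2.4 applies. □

The next statement is Corollary 2.25 of [7].

**Corollary 2.6**
*If the algorithm starts from $x=0$ and its first column maximizes $b^TA_j$, then every iteration after the first ends with at least two basic columns.*

**Proof:** A basic vector with support $\{j\}$ has weight $b^TA_j>0$ and squared residual $\|b\|^2-(b^TA_j)^2$. The first iteration attains the least such value, and later iterations do strictly better. □

The selection rule of [7] is designed to make a two-variable approximation $\alpha v+\beta A_s$ as good as possible. Our proof did not use that approximation, but it shows that dropping columns loses none of the progress the approximation predicts.

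**Corollary 2.7**
*In Theorem 2.3, let $v=Ax$ and let $r$ be the final residual. Then $\|r\|\le\|b-\alpha v-\beta A_s\|$ for all $\alpha\ge0$ and all real $\beta$.*

**Proof:** We have $r^Tb=\|r\|^2$, $r^TA_s=0$ and $r^Tv=r^T(b-u)=-\delta$. Hence $r^T(b-\alpha v-\beta A_s)=\|r\|^2+\alpha\delta\ge\|r\|^2$. Apply the Cauchy–Schwarz inequality. □

### 2.6 Variations

**Free Variables**
In this variation, the sign test and the ratio test involve only the sign-restricted indices, and only these components of a basic vector must be nonnegative. A free index $s$ may enter whenever $u^TA_s\ne0$. By reversing the sign of that column if necessary, we may assume $g>0$.

Fact 2.2 holds with $c_i\ge0$ for the restricted indices. The proof of Theorem 2.3 is unchanged, since it uses the sign of $c_i$ only for those indices and for $s$, where $c_s$ starts at zero and is positive thereafter. At termination $u^TA_j=0$ for every free $j$, so the proof of Fact 2.4 also applies.

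**No Denominator**
Choosing $s$ to maximize $u^TA_s$ is one of the rules covered by Theorem 2.5.

**Crash Basis**
Suppose the rows are signed so that $b\ge0$. Take any distinct identity columns of $A$, weight them by the corresponding entries of $b$, and omit those of weight zero. The result is basic, so Theorem 2.5 covers this start as well.

### 2.7 Discussion

The closest earlier proof is the descent argument of Lawson and Hanson [6, Chapter 23] and Wolfe [8]. It is sketched in [2, Section 1.1] and written out for a block algorithm in [3, Theorem 3]. Dax [1] uses an active-set method of the same kind to prove Farkas' Lemma. To obtain Theorem 2.24 of [7] by descent, one establishes four things:

1. The first trial solution is strictly better than $x$.
2. Its incoming weight is positive, so the first step has positive length. This is the role of Lemma 23.17 of [6].
3. By convexity, the objective falls strictly along the first segment and does not rise along the later ones.
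4. The incoming column remains, because no combination of the old columns improves on $x$.

In Section 2.3, the improvement and the sign are instead the two ends of the chain (2-3), obtained at every pass from the single inequality (2-4). There is no separate sign lemma, no descent along a segment, and no special treatment of the first pass. Independence of the columns is not used in deriving (2-3).

The descent argument can itself be written briefly, so the main saving is in the number of things to be proved. The two proofs share the bookkeeping of the ratio test, the stopping criterion and the counting of bases. None of these is new here.

Fujishige, Kitahara and Végh [5] also avoid a sign lemma. They take an exact coordinate step before dropping any column, so their version gains $g^2$ in the squared residual by construction. This is a quick way to see that a better basis exists. The loop of [7] omits that step and starts from $c_s=0$, so one must still show that it cannot stall there. Theorem 2.3 treats the loop as stated, and recovers the same gain together with $y_s\ge g$.

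The relation $\|u\|^2-\|r\|^2\ge\|u-r\|^2$ has the familiar form of the Pythagorean inequality for projection onto a convex set. Versions for a single update or a single least-squares solve appear in [5, Lemmas 4.2 and 4.3]. We do not know an earlier source for the averaging argument that proves it across the whole loop.

## 3 Summary and Conclusions

Strict improvement in the least-squares Phase I algorithm comes from two features of its inner loop: the index sets shrink, and the working point always keeps a positive share of the starting point. Together they give (2-4). This yields the main theorem of [7] under fewer hypotheses, with the explicit bounds (2-3) and the comparison in Corollary 2.7.

These results concern exact arithmetic and do not give a polynomial bound on the number of iterations. Disser and Mosis [4] have shown that the Lawson–Hanson algorithm can require exponentially many.
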